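# Short Proofs for Multi-Winner Voting with Argumentative Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

Arisaka and Ono showed that, with argumentative ballots, the counterpart of JR can always be satisfied. The counterparts of PJR and EJR can be unsatisfiable under permissive cohesion, but are always satisfiable under robust cohesion. We give short, self-contained proofs of these results. *First*, both existence theorems follow from one run of a known greedy rule on the voters' individual approvals, in time linear in the size of the ballots' adjacency matrices. *Second*, the impossibility needs only two voters and nine candidates. *Third*, we determine exactly which cohesion parameters guarantee existence, a question they left open. *Fourth*, we shorten the proofs of their correspondence and complexity theorems.

## 1 Introduction

When a committee or a portfolio of projects is chosen by vote, a large group of like-minded voters can expect a share of the winners. For approval ballots, the *justified representation axioms* JR, PJR and EJR make this expectation precise (Aziz et al. 2017; Sánchez-Fernández et al. 2017).

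Arisaka and Ono (2026), cited below as [AO], extend these axioms to *argumentative ballots*. Each voter draws attacks between candidates, and a group approves the grounded extension (Dung 1995) of its pooled attacks. Their opening example is

$$
\text{Alice: }\ \boxed{c_3\qquad c_2\to c_1}\qquad\qquad \text{Bob: }\ \boxed{c_3\to c_2\qquad c_1}
$$

Alice rejects $c_1$, yet Alice and Bob together approve it. Representation therefore seems to depend on the approvals of exponentially many groups.

We take the main theorem of [AO] to be its account of existence (Theorems 4–6 there). The counterpart of JR is always satisfiable, the stronger axioms are not, and a *robust* form of cohesion restores their satisfiability. We show that the positive statements need only the approvals of single voters, and that the negative one needs only Alice and Bob.

Section 2 gives the definitions. Our contributions are as follows.

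1. Every group protected by the existence theorems contains a group that is cohesive in the ordinary sense (**Section 3**). One greedy procedure therefore proves both theorems (**Section 4.2**). It replaces two nested inductions and makes the robust case constructive in polynomial time.
2. We prove the impossibility with two voters and nine candidates (**Section 4.2**). The original proof uses twelve voters, more than four thousand candidates and two gadget lemmas.
3. We show that existence for the stronger axioms is guaranteed exactly when cohesion is robust at every level $l\ge2$ (**Section 4.2**).
4. We give short proofs of the correspondence with approval ballots (**Section 4.1**) and of the complexity results (**Section 4.3**).

The proof of the main theorem consists of Proposition 1 and Theorems 2 and 3. All proofs are in the appendix, and none assumes a result of [AO].

### Related work

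*Approval-based multi-winner voting.* Our selection procedure is the Greedy Justified Candidate Rule of Brill and Peters (2023, Proposition 7). The charging argument that bounds its number of winners is also theirs; see Casey and Elkind (2025) for a Droop-quota version. We reproduce the argument in full. The correctness part of Theorem 6 adapts the proof by Aziz et al. (2017) that Greedy Approval Voting provides JR.

*Argumentation and voting.* The only earlier proofs we know of are those in [AO], and we reuse several of their ideas. Inequality (1) is their Proposition 3. Unattacked candidates appear in the proof of their Proposition 7, and singleton groups in that of their Theorem 6. They compare the two kinds of cohesion for profiles that encode approval ballots; our step is to pass from an *arbitrary* argumentative profile to an approval profile. Our counterexample clones candidates in their opening example.

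*Hardness reductions.* Our reduction keeps the vertex voters and padding voters of [AO], but replaces their gadgets by the incidence relation of the graph. This resembles the standard encoding in which literals attack clauses (Dimopoulos and Torres 1996).

## 2 Technical Preliminaries

**Multi-winner voting and justified representation.** Let $V$ and $C$ be finite non-empty sets of voters and candidates, let $1\le k\le|C|$, and put $q=|V|/k$. A *winner set* is a size-$k$ subset $W$ of $C$. Throughout, $l$ is a positive integer.

Given approval sets $A=(A_v)_{v\in V}$, a group $S\subseteq V$ is *$l$-cohesive in $A$* iff $|S|\ge lq$ and $|\bigcap_{v\in S}A_v|\ge l$. For all $l$ and all such $S$, EJR requires $|W\cap A_v|\ge l$ for some $v\in S$, and PJR requires $|W\cap\bigcup_{v\in S}A_v|\ge l$. JR is the case $l=1$.

**Grounded acceptance.** Given attacks $R\subseteq C\times C$, a set $X$ *defends* $c$ iff every attacker of $c$ is attacked by a member of $X$. The *grounded extension* is obtained from $X=\emptyset$ by repeatedly adding the candidates that $X$ defends. The empty set defends exactly the unattacked candidates, so:

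> **(G)** The grounded extension contains all unattacked candidates, and is empty if there are none.

It can be computed in $O(|C|^2)$ time. For each candidate, count its attackers that $X$ does not yet attack, and add it when the count is zero. Each row of the adjacency matrix is then scanned a bounded number of times. All running times below refer to this representation.

**Argumentative ballots and cohesion.** The remaining definitions are from [AO]. In an *argumentative voting profile*, each voter $v$ submits $R_v\subseteq C\times C$. A group $S$ approves the grounded extension $B_S$ of $\bigcup_{v\in S}R_v$. Its *$l$-eligible* subsets form the family

$$
\mathsf{eligible}(l,S)=\{T\subseteq S : T\neq\emptyset,\ |B_T|\ge l\}.
$$

$S$ is *argumentative $l$-cohesive* iff some $T\in\mathsf{eligible}(l,S)$ satisfies $|\mathsf{eligible}(l,T)|\ge2^{lq}-1$. We call $T$ a *witness*. Since $T$ has $2^{|T|}-1$ non-empty subsets,

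$$
|S|\ge|T|\ge lq,\qquad\text{and hence } l\le k. \tag{1}
$$

For integers $0\le m,n\le l$, the group $S$ is *$(l,m,n)$-cohesive* iff it is argumentative $l$-cohesive and

- at least $m$ candidates lie in $B_T$ for all $T\in\mathsf{eligible}(l,S)$ simultaneously;
- $|B_T|\ge n$ for all non-empty $T\subseteq S$.

Lowering $m$ or $n$ weakens the condition.

**Justified representation axioms.** Let $h$ assign to each $l$ a pair $(h_1(l),h_2(l))\in\{0,\dots,l\}^2$. We shorten $(l,h_1(l),h_2(l))$-cohesive to *$(l,h)$-cohesive*. With respect to $h$, a winner set $W$ *provides* an axiom iff the corresponding demand below is met for all $l$ and all $(l,h)$-cohesive $S$. Here $T$ ranges over $\mathsf{eligible}(l,S)$.

- **ArgJR** (only for $l=1$): $W\cap B_T\ne\emptyset$ for some $T$.
- **ArgPJR**: $|W\cap\bigcup_T B_T|\ge l$.
- **ArgEJR**: $|W\cap\bigcup_{T\ni v}B_T|\ge l$ for some $v\in S$.
- **ArgEJR-Spot**: $|W\cap B_T|\ge l$ for some $T$.

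Each axiom implies those above it, by enlarging the union or taking $l=1$. The *permissive* $h$ has $h(l)=(0,0)$ for all $l$, and the *robust* $h$ has $h(l)=(l,l)$ for all $l$.

## 3 Argumentative Cohesion and Ordinary Cohesion

Fix an argumentative voting profile. From now on, $A$ is its profile of *individual approvals*:

$$A_v=B_{\{v\}}.$$

In general, $A$ does not determine the collective approvals. It does retain the cohesion that the existence theorems need.

**Proposition 1 (Cohesion transfer).** *Let $S$ be $(l,m,n)$-cohesive. If $l=1$ or $m=n=l$, then $S$ contains a group that is $l$-cohesive in $A$.*

## 4 Justified Representation

### 4.1 Representation correspondence results

Any approval profile can be encoded by letting each voter put self-attacks on her unapproved candidates. Collective approvals are then intersections. The following statement gives [AO, Theorem 1].

**Theorem 1 (Preservation).** *Suppose $B_S=\bigcap_{v\in S}A_v$ for all non-empty $S$. With respect to any $h$, the axioms ArgJR, ArgPJR, ArgEJR and ArgEJR-Spot are equivalent to JR, PJR, EJR and EJR for $A$, respectively.*

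### 4.2 Existence results

We run the rule of Brill and Peters on the individual approvals. No ballots are pooled, and $h$ is not an input.

> **Algorithm 1**
>
> 1. Compute $A_v$ for each voter $v$, and set $W=\emptyset$.
> 2. For $l=k,k-1,\dots,1$, examine each $c\notin W$ in turn. Call $v$ a *claimant* if $c\in A_v$ and $|W\cap A_v|<l$. Add $c$ to $W$ if there are at least $lq$ claimants.
> 3. Fill $W$ arbitrarily to size $k$ and return it.

**Theorem 2 (Existence).** *For any argumentative voting profile, Algorithm 1 returns in $O(|V||C|^2)$ time a winner set that provides*

- *ArgJR with respect to every $h$; and*
- *all four axioms with respect to every $h$ such that $h(l)=(l,l)$ for all $l\ge2$, in particular the robust $h$.*

**Theorem 3 (Impossibility).** *There is a profile with two voters, nine candidates and $k=8$ in which no winner set provides ArgPJR, ArgEJR or ArgEJR-Spot with respect to the permissive $h$.*

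Theorem 2 contains [AO, Theorems 4 and 6], and Theorem 3 contains [AO, Theorem 5]. The conclusions of [AO] ask for a more precise boundary between the two. The condition in Theorem 2 is the exact one.

**Theorem 4 (Exact boundary).** *Fix $h$ and one of ArgPJR, ArgEJR and ArgEJR-Spot. Every profile has a winner set providing this axiom with respect to $h$ iff $h(l)=(l,l)$ for all $l\ge2$.*

### 4.3 Computational complexity results

**Theorem 5 (Verification hardness; [AO, Theorem 7]).** *For any $h$ and each of the four axioms, deciding whether a given winner set provides the axiom is coNP-hard.*

Theorem 2 already constructs an ArgJR winner set within a better time bound than [AO, Theorem 8]. That theorem concerns a particular algorithm, GreedyGrounded, so we treat it too for completeness.

Following the description in [AO], let $V_c$ be the set of voters who draw no attack on $c$. Voters start with score 0, and the algorithm proceeds in rounds.

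- The first round queues the pairs $(c,V_c)$ with $|V_c|\ge q$.
- A round repeatedly removes a queued pair $(c,S)$ with the most voters of score 0, breaking ties by score 1, and so on. It elects $c$, adds $c$ to a record $D[S]$, and raises all scores in $S$ by one.
- Each later round queues the pairs $(c,S)$ such that $S$ has a record, $c\notin D[S]$, and $D[S]$ defends $c$ in the pooled ballot of $S$.

It stops once $k$ distinct candidates are elected. If a round starts with an empty queue, it fills the remaining seats arbitrarily.

**Theorem 6 (GreedyGrounded; [AO, Theorem 8]).** *GreedyGrounded returns a winner set providing ArgJR with respect to any $h$. It runs in $O(k^2|V||C|^2)$ time, or $O(k|V||C|^2)$ when implemented incrementally.*

## 5 Conclusions

The existence guarantees for argumentative ballots come from ordinary EJR for the individual approvals. For every $h$ to which this reduction does not apply, some profile admits no ArgPJR winner set. Under permissive cohesion, two voters suffice. Unlike the proofs in [AO], ours have not been checked in a proof assistant.

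## Appendix: Proofs

### A1 Proof of the Proposition

**Proof of Proposition 1.** If $l=1$, take a witness $T\subseteq S$. As $B_T\ne\emptyset$, (G) gives a candidate that no voter in $T$ attacks. By (G) again, it lies in $A_v$ for every $v\in T$. By (1), $T$ is 1-cohesive in $A$.

If $m=n=l$, then $n=l$ makes every singleton in $S$ $l$-eligible. So $m=l$ gives $l$ candidates common to all $A_v$ with $v\in S$. By (1), $S$ is $l$-cohesive in $A$. $\square$

### A2 Proofs of Theorems

**Proof of Theorem 1.** Under the hypothesis, every group that is $l$-cohesive in $A$ is $(l,l,l)$-cohesive. Conversely, every $(l,h)$-cohesive group contains one that is $l$-cohesive in $A$, namely its witness. A demand met for a group is met for its supersets. Hence each axiom holds iff its demand is met for the groups that are $l$-cohesive in $A$.

In such a group all singletons are $l$-eligible, and $B_T\subseteq A_v$ whenever $v\in T$. We may therefore restrict $T$ to singletons, which turns the four demands into those of JR, PJR, EJR and EJR. $\square$

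**Proof of Theorem 2.** Let $W_0$ be the set $W$ at the end of step 2.

*Size.* Whenever a candidate is added at level $l$, charge each claimant $1/l$. Each addition collects at least $q$. Suppose a voter is last charged at level $l$. Just before that, she approved fewer than $l$ members of $W$, so she is charged at most $l$ times in all. Levels decrease, so each of her charges is at most $1/l$. Thus nobody pays more than 1, which gives $q|W_0|\le|V|$, that is, $|W_0|\le k$.

*Representation.* Let $S$ be $(l,h)$-cohesive, where $l=1$ or $h(l)=(l,l)$. By Proposition 1, some $S'\subseteq S$ is $l$-cohesive in $A$. Suppose $|W_0\cap A_v|<l$ for all $v\in S'$. Then one of their $l$ common candidates, say $c$, is outside $W_0$. When $c$ was examined at level $l$, all of $S'$ were claimants, so $c$ was added, a contradiction. Hence $|W_0\cap A_v|\ge l$ for some $v\in S$. The singleton $T=\{v\}$ is then $l$-eligible and meets the ArgEJR-Spot demand of $S$. Both claims follow.

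*Run-time.* Step 1 takes $O(|V||C|^2)$ time. With the numbers $|W\cap A_v|$ stored, step 2 takes $O(k|V||C|)$ time, and $k\le|C|$. $\square$

**Proof of Theorem 3.** Let $C$ be the disjoint union of $\{c\}$, $X$ and $Y$, where $|X|=3$ and $|Y|=5$. Voter $a$ submits $X\times Y$ and voter $b$ submits $\{c\}\times X$:

$$
a:\ \boxed{c\qquad X\to Y}\qquad\qquad b:\ \boxed{c\to X\qquad Y}
$$

Then $q=2/8$, and

$$
B_{\{a\}}=\{c\}\cup X,\qquad B_{\{b\}}=B_{\{a,b\}}=\{c\}\cup Y.
$$

- The group $\{a\}$ is its own only 4-eligible subset, and $1=2^{4q}-1$. So it is $(4,0,0)$-cohesive, and ArgPJR forces $\{c\}\cup X\subseteq W$.
- The 6-eligible subsets of $\{a,b\}$ are $\{b\}$ and $\{a,b\}$, and $2>\sqrt8-1=2^{6q}-1$. So it is $(6,0,0)$-cohesive, and ArgPJR forces $\{c\}\cup Y\subseteq W$.

All nine candidates are forced, but $k=8$. Hence neither ArgPJR nor a stronger axiom can be provided. $\square$

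**Proof of Theorem 4.** **If:** Theorem 2.

**Only if:** Fix $l\ge2$ with $h(l)\ne(l,l)$. Take $k=l+1$ and $3k$ voters, so that $q=3$. Put $p=3$ if $h_2(l)<l$. Otherwise $h_1(l)<l$, and we put $p=3k$.

The candidates are $a_0,\dots,a_p$ and a set $K$ of $l-1$ others. Fix $c\in K$. Give each of the ranks $1,\dots,p$ to exactly one voter, and rank 0 to the rest. A voter of rank $t$ draws

$$
a_0\to a_0,\qquad a_i\to a_j\ \ (i<j),\qquad c\to a_i\ \ (i<t).
$$

The pooled ballot of a non-empty group $T$ is the ballot of its highest rank $t$. If $t=0$, then $K$ is the set of unattacked candidates and attacks nothing, so $B_T=K$. If $t\ge1$, then $c$ attacks the $a_i$ before $a_t$, and $a_t$ attacks those after it, so $B_T=K\cup\{a_t\}$.

Any winner set $W$ contains two distinct candidates $a_i,a_j$ outside $K$. Delete two voters of positive rank, including every voter whose rank lies in $\{i,j\}\setminus\{0\}$. Let $S$ consist of the remaining $3l+1$ voters. No non-empty subset of $S$ approves $a_i$ or $a_j$, so these subsets approve at most $l-1$ winners altogether.

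Some voter in $S$ has positive rank. The $2^{3l}$ subsets of $S$ containing her are $l$-eligible, so $S$ is its own witness.

- If $p=3$, she is the only such voter. All $l$-eligible subsets then approve the same $l$ candidates, and $S$ is $(l,l,l-1)$-cohesive.
- If $p=3k$, every non-empty subset is $l$-eligible and approves $K$, and $S$ is $(l,l-1,l)$-cohesive.

In both cases $S$ is $(l,h)$-cohesive. So $W$ fails ArgPJR, and hence the stronger axioms. $\square$

**Proof of Theorem 5.** It is NP-hard to decide, given a graph $(U,E)$ and $r\ge2$, whether there is an independent set of size $r$ (Karp 1972). Adding a vertex adjacent to all others preserves the answer, so we assume that no vertex is isolated. Then $|U|\le2|E|\le r|E|$.

*Construction.* Let $C=\{c\}\cup U\cup E$, $W=E$ and $k=|E|$. Take $rk$ voters, so that $q=r$. Assign each voter $v$ a set $U_v\subseteq U$: each singleton goes to one voter, and the remaining voters get $U$. Voter $v$ draws $c\to u$ for all $u\in U_v$, and $u\to e$ for every edge $e$ and each endpoint $u$ of $e$.

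Write $U_S=\bigcup_{v\in S}U_v$. In the pooled ballot of a non-empty $S$, the unattacked candidates are $c$ and the vertices outside $U_S$. So $S$ approves $c$, and it approves an edge iff both endpoints lie in $U_S$.

*Correctness.* If there is an independent $r$-set, its $r$ singleton voters form a $(1,1,1)$-cohesive group, and no non-empty subset of them approves a winner. All four axioms fail, whatever $h$ is.

Otherwise, let $S$ be $(l,h)$-cohesive, so that $|S|\ge lr$ and $l\le k$ by (1). If $U_S=U$, then $S$ approves all $k$ winners. If not, then $|U_S|=|S|$, so $U_S$ contains $l$ disjoint $r$-sets, each of which spans an edge. Either way $|W\cap B_S|\ge l$, and $T=S$ meets the ArgEJR-Spot demand. All four axioms hold. $\square$

**Proof of Theorem 6.** *Correctness.* Suppose ArgJR fails for a group with witness $T$. By (1) and (G), $|T|\ge q$ and $T\subseteq V_c$ for some $c$. A voter whose score rises in the first round individually approves a winner, by (G). So throughout that round all of $T$ keep score 0, and $(c,V_c)$ stays queued. The round therefore makes $k$ selections, each raising at least $q$ voters from score 0. This exhausts all $kq=|V|$ voters, including those of $T$, a contradiction.

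*Run-time.* Each record is created together with a new winner and contains only winners. So there are at most $k$ records, each of size at most $k$, and at most $k^2$ selections. A record that does not grow in some round never grows again, so there are $O(k)$ rounds.

Keep the voters sorted by score, with one merge per selection. A selection then compares at most $|C|$ groups in $O(|V|)$ time each, so all selections cost $O(k^2|V||C|)$, which is $O(k|V||C|^2)$. The first queue costs $O(|V||C|^2)$, and each later queue costs that much per record. This gives the first bound.

For the second bound, build each recorded group's pooled ballot once and track its defended candidates with the counters of Section 2. Each record then costs $O(|V||C|^2)$ over the whole run. $\square$
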